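# Bin Packing with Fragmentable Items: Explicit Limits to Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bin Packing with Fragmentable Items, given items must be placed in given bins with as few fragments as possible. LeCun, Mautor, Quessette and Weisser obtained a 6/5-approximation for identical bins and asked whether the ratio can be improved. Using the Unique Games Theorem, we prove that, unless NP ⊆ BPP, no polynomial-time algorithm reaches the ratio **28/27** for identical bins, or **25/24** for arbitrary capacities. Both bounds hold even when the items fill the bins exactly. We also consider identical bins with at least $k$ items per bin on average, for fixed $k\ge12$. Under the same assumption, the ratio $1+1/k$ of the simplest algorithm cannot be lowered by $(4\ln k+2)/k^2$.

## 1 Introduction

When items may be cut, any bins of sufficient total capacity can hold them. The problem Min-FIBP, studied by LeCun, Mautor, Quessette and Weisser [1], asks for a packing with the fewest fragments. With identical bins it models wavelength assignment. With arbitrary capacities it models settling debts by few transfers. We call an instance *balanced* if its total size equals its total capacity.

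The algorithms of [1] use set packing to find small groups of items that fill bins exactly. Their analysis, carried out on balanced instances with identical bins, gives the ratio $6/5$. With Cygan's set packing algorithm [2] for sets of size at most five, the same computation gives $7/6+\varepsilon$. The authors of [1] ask for better ratios and for an extension to unequal capacities. We give limits to both.

Some gap is known to be unavoidable. Balanced Min-FIBP with arbitrary capacities is the minimum common integer partition problem for two multisets, which is APX-hard [3] and has a $(6/5+\varepsilon)$-approximation [4]. Wang [5, Theorem 6.2] proves constant-gap NP-hardness for minimizing the support of a coupling of two distributions, one of them uniform. This is balanced Min-FIBP with identical bins, and it is the closest earlier result. We know of no explicit constant for that problem. For scale, a lossless transfer of the $95/94$ bound for 3-dimensional matching [6] to instances with three items per bin would give $286/285$. The asymptotically tight bounds for $k$-set packing [7] require $k$ to be sufficiently large, and with $k$ items per bin at most a factor $1+1/k$ is at stake.

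We obtain $28/27$ for identical bins and $25/24$ for arbitrary bins (Theorem 2). We also show that almost all of the factor $1+1/k$ is unavoidable for large $k$ (Theorem 1). These results assume NP ⊄ BPP and use the Unique Games Theorem from the preprint [8]. They can also be read as conditional on Khot's conjecture [9].

The main difficulty is that item sizes cannot encode an arbitrary set system. Each set imposes a linear equation on the sizes, and these equations force other sets to fill bins too. We therefore use hypergraphs with edges of size $k$ and degrees at most $k$, which have at most as many equations as unknowns. We show that they can be encoded with one item per vertex and essentially one kind of unwanted set. We then show that packing stays hard in these hypergraphs, even when the unwanted sets are allowed.

Several tools are borrowed: the long-code framework of [10], the invariance principle [11, 12], the Gaussian Brascamp–Lieb inequality [13, 14] and its entropy form [15], random degree reduction as in [16, 17], the first-moment method for regular graphs [18], and Lück's argument on small eigenvalues of integer matrices [19].

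Section 2 turns hypergraphs into items and bins. Section 3 constructs hard hypergraphs. Section 4 derives the bounds, and Section 5 lists open questions.

## 2 Blocks and hypergraphs

### 2.1 Presentation and notation

An instance has $N$ items and $M$ bins, with positive integer sizes and capacities. The total size is at most the total capacity. An uncut item counts as one fragment, and OPT is the minimum number of fragments. The algorithm $\mathcal A_0$ of [1] fills the bins one after another and cuts an item whenever it overflows.

Given a solution, join each item to every bin that holds part of it. We call the connected components *blocks*. The following count is essentially that of [1].

**Property 1.** *A solution with $B$ blocks has at least $N+M-B$ fragments. Algorithm $\mathcal A_0$ produces at most $N+M-1$ fragments.*

*Proof.* A graph with $N+M$ vertices and $B$ components has at least $N+M-B$ edges. Algorithm $\mathcal A_0$ makes at most one cut per change of bin. □

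Throughout, $k\ge3$ is fixed, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. For a vector $z$ and a set $X$, we write $z(X)=\sum_{x\in X}z_x$.

**Definition 1.** A *$k$-graph* $G$ is a hypergraph on $n$ vertices, divided into equal parts $V_1,\dots,V_k$. Every edge has one vertex in each part, and every vertex lies in at most $k$ edges. A *cycle* of length $\ell\ge2$ is a cycle of length $2\ell$ in the vertex–edge incidence graph. The *girth* is the least length of a cycle. The maximum number of disjoint edges is $\nu(G)$.

Suppose that the vertices are items and that every edge has total size $C$. Let $e_1,\dots,e_k$ be disjoint edges, each meeting an edge $e_0$ in one vertex. The sets $e_i\setminus e_0$ then have total size $(k-1)C$, so together they fill $k-1$ bins exactly. These are the unwanted sets.

**Definition 2.** A *petal* is an edge with one vertex removed. The *score* $\operatorname{sc}(G)$ is the maximum of $b+p/k$ over all families of pairwise disjoint sets consisting of $bn$ edges and $pn$ petals.

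### 2.2 Some properties of thin hypergraphs

Let $x$ be a vertex of an edge $e$. A *walk of length $d$ from $(x,e)$* is a sequence $x=x_0,\ e=e_0,\ x_1,e_1,\dots,x_d,e_d$ such that, for $i\ge1$,
$$x_i\in e_{i-1}\cap e_i,\qquad x_i\ne x_{i-1},\qquad e_i\ne e_{i-1}.$$
There are at most $(k-1)^{2d}$ such walks. We call $G$ *$r$-thin* if every pair $(x,e)$ has strictly fewer than $(k-1)^{2r}$ walks of length $r$.

Let $A$ be the incidence matrix of $G$, with one row per edge. We first describe the small sets that are close to a combination of edges of bounded norm.

**Property 2.** *For all $k,r,L$ there is $\delta>0$ such that, for every $Y$, the following holds in all $r$-thin $k$-graphs of sufficiently large girth. If $1\le |X|\le L$ and some vector $y$ satisfies*
$$\|y\|\le Y,\qquad \|A^{T}y-\mathbf 1_X\|\le\delta,$$
*then $X$ contains an edge or $k$ disjoint petals.*

*Proof.* Put $\gamma=1-(k-1)^{-2r}$. Cutting walks into pieces of length $r$ shows that there are at most $(k-1)^{2d}\gamma^{\lfloor d/r\rfloor}$ walks of length $d$ from any pair. Let
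$$K=\sum_{d\ge0}\gamma^{\lfloor d/r\rfloor/2}<\infty .$$
Choose $J$ with $2^J>L$. Choose $\delta$ so that $\zeta=(K+1)\delta$ satisfies $k^{J+1}\zeta<1/2$. Given $Y$, choose $D\ge1$ with $Y\gamma^{\lfloor D/r\rfloor/2}\le\delta$. Assume that the girth exceeds both $4Y^2$ and $2(D+J+1)$.

*Step 1: a branch that avoids $X$ forces a small coefficient.* The walks of length at most $D+J$ from $(x,e)$ form a tree. Let $E_d$ be the set of last edges of the walks of length $d$. Let $U_d$ consist of the vertices of the edges in $E_{d-1}$, other than the vertices through which those edges are entered. Thus $|U_d|=(k-1)|E_{d-1}|$. We call $U_1\cup\dots\cup U_d$ the *branch of depth $d$* of $(x,e)$.

For $w=A^Ty$ we have $w(U_d)=(k-1)y(E_{d-1})+y(E_d)$. Therefore
$$y_e=\sum_{d=1}^{D}(-1)^{d-1}\frac{w(U_d)}{(k-1)^d}+(-1)^D\frac{y(E_D)}{(k-1)^D}.$$
Suppose that the branch of depth $D$ avoids $X$. By Cauchy–Schwarz, $|w(U_d)|\le\delta\sqrt{|U_d|}$ for $d\le D$, and $|y(E_D)|\le Y\sqrt{|E_D|}$. Hence $|y_e|\le K\delta+\delta=\zeta$.

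*Step 2: all coefficients are nearly integers.* We prove the following for $0\le j\le J$: if the branch of depth $D+j$ of $(x,e)$ contains fewer than $2^j$ vertices of $X$, then $y_e$ is within $k^j\zeta$ of an integer.

Step 1 is the case $j=0$. For $j>0$, the branch splits into $k-1\ge2$ disjoint pieces, one for each $x'\in e\setminus\{x\}$. Choose $x'$ whose piece contains fewer than $2^{j-1}$ vertices of $X$. The induction hypothesis applies to $(x',e')$ for every other edge $e'$ through $x'$. Moreover, $w_{x'}$ is within $\delta$ of an integer. So $y_e$ is within $\delta+(k-1)k^{j-1}\zeta\le k^j\zeta$ of an integer.

The case $j=J$ applies to every edge. Round $y$ to the nearest integer vector $y^*$. Each coordinate of the integer vector $A^Ty^*-\mathbf 1_X$ has absolute value at most $k^{J+1}\zeta+\delta<1$. Thus $A^Ty^*=\mathbf 1_X$. The support of $y^*$ has at most $4Y^2$ edges, so it contains no cycle.

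*Step 3: the shape of $X$.* The vector $y^*$ is nonzero. If $y^*\ge0$, every edge of its support is contained in $X$.

Otherwise, take $e_0$ with $y^*_{e_0}<0$. Each vertex $x\in e_0$ lies in another edge of the support, because $(A^Ty^*)_x\ge0$. Follow a longest walk in the support that leaves $e_0$ through $x$, and let $e'$ be its last edge. Apart from the entry vertex, the vertices of $e'$ lie in no other edge of the support. At these vertices $\mathbf 1_X$ equals $y^*_{e'}\ne0$, so they form a petal inside $X$. The $k$ choices of $x$ give disjoint petals, since the support has no cycle. □

We now remove the bound on $\|y\|$, at the price of a few exceptions. Let $P$ be the orthogonal projection onto $\ker A$.

**Property 3.** *For all $k,r,L$ and $\varepsilon>0$ there is $\delta'>0$ such that the following holds in all $r$-thin $k$-graphs of sufficiently large girth. In any family of disjoint sets $X$ with $1\le|X|\le L$ and $\|P\mathbf 1_X\|\le\delta'$, all but at most $\varepsilon n$ sets contain an edge or $k$ disjoint petals.*

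*Proof.* Take $\delta$ from Property 2 and put $\delta'=\delta/2$. For $0<\theta<1$, let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $A^TA$ with eigenvalues in $(0,\theta)$.

We bound its rank as in [19]. Up to sign, the product of the nonzero eigenvalues of $A^TA$ is a coefficient of its characteristic polynomial. It is therefore a positive integer. All eigenvalues are at most $k^2$, so $\theta^{\operatorname{rank}\Pi}k^{2n}\ge1$. This gives
$$\operatorname{rank}\Pi\le\frac{2n\ln k}{\ln(1/\theta)}.$$

The vectors $\mathbf 1_X/\sqrt{|X|}$ are orthonormal, so $\sum_X\|\Pi\mathbf 1_X\|^2\le L\operatorname{rank}\Pi$. For a sufficiently small constant $\theta$, at most $\varepsilon n$ sets have $\|\Pi\mathbf 1_X\|>\delta/2$.

For any other set, $\mathbf 1_X-P\mathbf 1_X-\Pi\mathbf 1_X$ is within $\delta$ of $\mathbf 1_X$. This vector involves only eigenvalues at least $\theta$, so it equals $A^Ty$ for some $y$ with $\|y\|\le\sqrt{L/\theta}$. Property 2 applies. □

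### 2.3 From a hypergraph to items and bins

**Property 4.** *Fix $k\ge3$ and a rational $\varepsilon\in(0,1)$. There are a constant $g$ and a randomized polynomial-time algorithm that turns a $k$-graph $G$ of girth greater than $g$, with $n$ sufficiently large, into three instances:*

- *$I_1$ is balanced, has identical bins, and has $N=kM=n+k$;*
- *$I_2$ has identical bins, has $N=kM=n+k$, and uses integers bounded by a polynomial in $n$;*
- *$I_3$ is balanced and has $N+M=n+k$.*

*With probability at least $0.9-o(1)$, each of them satisfies*
$$N+M-(\operatorname{sc}(G)+3\varepsilon)n\ \le\ \mathrm{OPT}\ \le\ N+M-\nu(G)+20\varepsilon n. \tag{1}$$

*Proof.* Let $L=\lceil1/\varepsilon\rceil$ and choose $r$ with $k(1-\varepsilon)^r\le\varepsilon$. Take $\delta'$ and a girth bound $g>r$ from Property 3.

*Thinning.* Delete each edge independently with probability $\varepsilon$. Then delete all edges $e$ for which some pair $(x,e)$ still has $(k-1)^{2r}$ walks of length $r$. The resulting $k$-graph is $r$-thin.

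An edge is deleted in the second round only if all the original walks from one of its $k$ pairs survived the first round. One such walk contains more than $r$ distinct edges, so this has probability at most $\varepsilon$. There are at most $n$ edges. By Markov's inequality, with probability at least $0.9$ we delete at most $20\varepsilon n$ of them. Deletion does not increase the score. From now on, edges and the matrices $A,P$ refer to the thinned hypergraph.

*Sizes.* Let $Q=n^{L+2}$. Draw $v$ uniformly from $\{1,\dots,Q\}^n$ and compute the rational vector $z=Pv$. Then $z(e)=0$ for every edge, and $\sum_x|z_x|\le nQ$.

If $\|P\mathbf 1_X\|>\delta'$, some coordinate of $P\mathbf 1_X$ has absolute value at least $\delta'/\sqrt n$. Since $z(X)=\langle v,P\mathbf 1_X\rangle$, conditioning on the other coordinates of $v$ gives
$$\Pr\big[|z(X)|\le n+k\big]=O(n^{3/2}/Q).$$
There are at most $n^L$ nonempty sets of size at most $L$. With probability $1-o(1)$, all of them therefore satisfy
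$$|z(X)|\le n+k\ \Longrightarrow\ \|P\mathbf 1_X\|\le\delta'. \tag{2}$$

Add one new isolated vertex to each part. Extend $z$ by zero on $k-1$ of these vertices, and choose its last value so that its total sum is zero. Let $Z=n^2Q$. Every vertex set has $|z(X)|\le2nQ=o(Z)$. The instances are as follows.

- In $I_1$, each vertex $x$ is an item of size $Z+z_x$. There are $(n+k)/k$ bins of capacity $kZ$.
- In $I_2$, the bins are the same and the sizes are $\lfloor Z+z_x\rfloor$. The total free space is less than $n+k$.
- In $I_3$, each $x\notin V_k$ is an item of size $Z+z_x$. Each $x\in V_k$ is a bin of capacity $(k-1)Z-z_x$.

In $I_1$ and $I_3$ we finally multiply by a common denominator. We argue with the unscaled numbers.

*Upper bound.* Take a maximum matching of the thinned hypergraph. Place the items of each of its edges in a separate bin; in $I_3$, use the bin belonging to that edge. The remaining instance is balanced in $I_1$ and $I_3$. In $I_2$, the remaining sizes are no larger than in $I_1$. So $\mathcal A_0$ can pack the rest, and Property 1 gives the upper bound in (1).

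*Lower bound.* Consider any solution. No bin is empty, so every block corresponds to a nonempty vertex set $X$. These sets are disjoint. Comparing the size and the capacity of a block shows that $z(X)$ is a multiple of $Z$ in $I_1$ and $I_3$, and is within $n+k$ of a multiple of $Z$ in $I_2$. Since $|z(X)|=o(Z)$, we obtain $|z(X)|\le n+k$ in all cases.

At most $k$ blocks contain a new vertex. Among the others, at most $\varepsilon n$ have more than $L$ vertices. By (2) and Property 3, all but $\varepsilon n$ of the remaining blocks contain an edge or $k$ disjoint petals. There are at most $\operatorname{sc}(G)\,n$ such blocks. Thus $B\le(\operatorname{sc}(G)+3\varepsilon)n$ for large $n$, and Property 1 concludes the proof. □

## 3 Hard hypergraphs

We now show that $k$-graphs with an almost perfect matching are hard to distinguish from $k$-graphs of small score.

### 3.1 Results that we use

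A *unique game* is a bipartite graph on $U\cup W$ whose edges are constraints $(u,w,\pi)$, where $\pi$ is a permutation of $[R]$. A labeling $\Lambda$ satisfies this constraint if $\Lambda(w)=\pi(\Lambda(u))$. The *value* of the game is the largest fraction of constraints that one labeling satisfies.

**Unique Games Theorem [8].** *For all $\xi,\xi'\in(0,1/2)$ there are a constant $R$ and a polynomial-time reduction from 3SAT to unique games over $[R]$. Satisfiable formulas give value at least $1-\xi$, and unsatisfiable formulas give value at most $\xi'$.*

We may assume that all vertices of $U$ have the same degree, allowing parallel constraints. Indeed, replace $u$ by $\deg u$ copies. Give each copy $\Delta$ constraints, repeating those of $u$ as evenly as possible. The value changes by at most $\max_u\deg u/\Delta$, which is negligible for a suitable polynomial $\Delta$.

Let $\mu$ be the law on $\{0,1\}$ with mean $1/k$, and equip $\{0,1\}^R$ with $\mu^R$. Let $T$ be the averaging operator that resamples each coordinate from $\mu$ independently with probability $\xi$. The *influence* $\operatorname{Inf}_l(f)$ is the expected variance of $f$ in coordinate $l$. It is convex in $f$. For $[0,1]$-valued $f$, it is at most 1, and $\sum_l\operatorname{Inf}_l(Tf)\le1/\xi$.

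Choose a uniformly random map $\alpha:[R]\to[k]$, and define $x_1,\dots,x_k\in\{0,1\}^R$ by $x_i(l)=\mathbf 1[\alpha(l)=i]$. Let $\Gamma_1,\dots,\Gamma_k\in\mathbb R^R$ be jointly Gaussian, with the same means and covariances as $x_1,\dots,x_k$. Functions on $\{0,1\}^R$ are extended to $\mathbb R^R$ as multilinear polynomials.

**Invariance principle [11, 12].** *Fix $k$, $\xi>0$, $\theta>0$ and a Lipschitz function $\Psi:\mathbb R^k\to\mathbb R$. There is $\kappa>0$, independent of $R$, with the following property. If each $\psi_i$ is the image under $T$ of a $[0,1]$-valued function and has all influences at most $\kappa$, then*
$$\big|\mathbb E\,\Psi(\psi_1(x_1),\dots,\psi_k(x_k))-\mathbb E\,\Psi(\psi_1(\Gamma_1),\dots,\psi_k(\Gamma_k))\big|\le\theta.$$

Put $c=(k-1)/k$. For $i\neq j$, the correlation of $\Gamma_i(l)$ and $\Gamma_j(l)$ is $-1/(k-1)$. Different coordinates $l$ are independent. The largest eigenvalue of the correlation matrix is thus $1/c$, which is the hypothesis needed for the next inequality.

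**Gaussian Brascamp–Lieb inequality [13, 14].** *For all measurable $f_1,\dots,f_k:\mathbb R^R\to[0,1]$,*
$$\mathbb E\prod_i f_i(\Gamma_i)\le\prod_i\big(\mathbb E f_i(\Gamma_i)^{1/c}\big)^c.$$

### 3.2 A test and an entropy inequality

Given a game, let $\Omega=W\times\{0,1\}^R$. We call its elements *types*. The *test* draws $(u,\omega_1,\dots,\omega_k)\in U\times\Omega^k$ as follows.

1. Choose $u$ uniformly. Independently choose $k$ uniform constraints $(u,w_i,\pi_i)$ at $u$.
2. Draw $x_1,\dots,x_k$ as above. Obtain $x_1',\dots,x_k'$ by resampling every coordinate from $\mu$ independently with probability $\xi$.
3. Set $\omega_i=(w_i,\ x_i'\circ\pi_i^{-1})$.

Given $u$, the law of $(\omega_1,\dots,\omega_k)$ is invariant under permutations of the $k$ positions.

Suppose that a labeling $\Lambda$ satisfies a fraction at least $1-\xi$ of the constraints. Let
$$\Omega_\Lambda=\{(w,x):x(\Lambda(w))=1\}.$$
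Exactly one $\omega_i$ lies in $\Omega_\Lambda$ whenever the $k$ constraints are satisfied and coordinate $\Lambda(u)$ is never resampled. This has probability at least $1-2k\xi$.

For games of small value we have the following inequality. Here $H$ denotes entropy and $I$ mutual information.

**Property 5.** *For all $k,q$ and $\xi,\delta>0$ there is $\xi'>0$, independent of $R$, such that the following holds for games of value at most $\xi'$. Let $F:\Omega\to[q]$ be any map and put $F_i=F(\omega_i)$. Let $\sigma\in\{0,\dots,k\}$ be any random variable jointly distributed with the test. Then*
$$c\sum_{i=1}^k I(\sigma;F_i\mid u)\le I(\sigma;F_1,\dots,F_k\mid u)+\delta. \tag{3}$$

*Proof.* Call a law of $(F_1,\dots,F_k)$ *$\theta$-good* if, for all $\chi_1,\dots,\chi_k:[q]\to[0,1]$,
$$\mathbb E\prod_i\chi_i(F_i)\le\prod_i\big(\mathbb E\chi_i(F_i)^{1/c}\big)^c+\theta. \tag{4}$$

*Step 1: good laws satisfy the entropy inequality.* We use the duality of [15]. For a $0$-good law $\mathsf P$, inequality (4) extends by scaling to all nonnegative $\chi_i$. Let $\mathsf Q$ be a law whose support lies in that of $\mathsf P$. Take $\chi_i=(\mathsf Q_i/\mathsf P_i)^c$, where the indices denote marginals and $0/0=0$. Then $\mathbb E_{\mathsf P}\prod_i\chi_i\le1$, and Jensen's inequality gives
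$$c\sum_i \mathrm{KL}(\mathsf Q_i\|\mathsf P_i)=\mathbb E_{\mathsf Q}\ln\prod_i\chi_i\le \mathrm{KL}(\mathsf Q\|\mathsf P).$$
Take for $\mathsf Q$ the conditional law given $\sigma$, and average over $\sigma$. This yields
$$c\sum_iI(\sigma;F_i)\le I(\sigma;F_1,\dots,F_k).$$

The laws on $\{0,\dots,k\}\times[q]^k$ form a compact set on which mutual information is continuous. A limit of $\theta$-good laws with $\theta\to0$ is $0$-good. Hence there is $\theta>0$ such that the last inequality holds with error $\delta/2$ whenever the law of $(F_1,\dots,F_k)$ is $\theta$-good.

*Step 2: small influences give a good law.* For $j\in[q]$, define
$$f_{w,j}=T\,\mathbf 1[F(w,\cdot)=j],\qquad f_{u,j}(x)=\mathbb E_{(u,w,\pi)}\,f_{w,j}(x\circ\pi^{-1}),$$
where the expectation is over the constraints at $u$. Given $u$ and $\alpha$, the variables $F_i$ are independent, and $F_i=j$ with probability $f_{u,j}(x_i)$.

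Fix $u$ and suppose that all influences of all $f_{u,j}$ are at most $\kappa$. The function $\psi_i=\sum_j\chi_i(j)f_{u,j}$ is the image under $T$ of a $[0,1]$-valued function. Its influences are at most $q^2\kappa$. Let $\bar\psi_i$ be its multilinear extension, truncated to $[0,1]$. Then
$$\begin{aligned}
\mathbb E\Big[\prod_i\chi_i(F_i)\,\Big|\,u\Big]=\mathbb E\prod_i\psi_i(x_i)
&\le\mathbb E\prod_i\bar\psi_i(\Gamma_i)+o(1)\\
&\le\prod_i\big(\mathbb E\,\bar\psi_i(\Gamma_i)^{1/c}\big)^c+o(1)\\
&\le\prod_i\big(\mathbb E\,\psi_i(x_i)^{1/c}\big)^c+o(1).
\end{aligned}$$
The first and third inequalities use invariance, and the second uses Brascamp–Lieb. The errors tend to zero with $\kappa$, uniformly in the game and in the $\chi_i$. By Jensen's inequality, $\mathbb E\,\psi_i(x_i)^{1/c}\le\mathbb E[\chi_i(F_i)^{1/c}\mid u]$. For a sufficiently small constant $\kappa$, the law given $u$ is therefore $\theta$-good.

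*Step 3: few vertices have a large influence.* Suppose that a fraction $\rho$ of the vertices $u$ have $\operatorname{Inf}_l(f_{u,j})>\kappa$ for some $l,j$. Label each such $u$ by such an $l$.

Give $w$ the list of all $l$ with $\operatorname{Inf}_l(f_{w,j})\ge\kappa/2$ for some $j$. This list has at most $2q/(\kappa\xi)$ elements. By convexity, at least a fraction $\kappa/2$ of the constraints at a labeled vertex $u$ send its label into the list of $w$. Labeling each $w$ at random from its list, when nonempty, shows that the game has value at least $\rho\kappa^2\xi/(4q)$.

For small enough $\xi'$, it follows that $\rho\, k\ln(k+1)\le\delta/2$. These vertices then contribute at most $\delta/2$ to the left side of (3). Steps 1 and 2 handle all other vertices. □

### 3.3 A random hypergraph built on the test

Take $\xi$ rational. The test is then the uniform distribution on a list of $m$ entries $(u,\omega_1,\dots,\omega_k)$, with repetitions, where $m$ is polynomial in the size of the game. By repeating the list, we may assume that $m$ is at least the length of the formula. Put $t=m$ and $n=ktm$.

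Each part $V_j$ consists of $t$ copies of every entry. A vertex has $k$ *slots*, of types $\omega_1,\dots,\omega_k$. Let $n_\omega$ be the number of slots of type $\omega$ in one part, and ignore types that do not occur. Then $n_\omega\ge t$ and $\sum_\omega n_\omega=n$. In particular,
$$\prod_\omega(n_\omega+1)=e^{o(n)}\qquad\text{and}\qquad(t+1)^{km}=e^{o(n)}. \tag{5}$$

Create $n_\omega$ edges of each type $\omega$. Independently for each $j$, attach the edges to the slots of $V_j$ by a uniformly random bijection that preserves types. This gives a $k$-graph $G_0$ with $n$ vertices and $n$ edges, possibly with parallel edges.

Write $\eta(x)=-x\ln x$ and $h(x)=\eta(x)+\eta(1-x)$. For $0\le a\le1/k$, let
$$\varphi(a)=\eta(a)+\eta(1-ka)-(k-1)\eta(1-a).$$
This function is concave, since $\varphi''(a)=-\frac1a-\frac{k^2}{1-ka}+\frac{k-1}{1-a}<0$.

**Property 6.** *Fix $k$, $\xi$ and $\delta>0$, and suppose that the value of the game is sufficiently small. Let $S$ be a fixed set of $an$ edges, with $a\le1/k$, containing a fraction $f(\omega)$ of the edges of each type. Put $h_S=\sum_\omega\frac{n_\omega}{n}h(f(\omega))$. For each $j$, the probability that no vertex of $V_j$ lies in two edges of $S$ is at most*
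$$\exp\Big(\frac nk\big(\varphi(a)-h_S+\delta\big)+o(n)\Big),$$
*where the error term is uniform in $S$.*

*Proof.* The set $S$ is sent to a uniformly random set of slots having $f(\omega)n_\omega$ slots of each type. By (5), the number of possible images is
$$\prod_\omega\binom{n_\omega}{f(\omega)n_\omega}\ge e^{nh_S-o(n)}.$$

A favorable image is described by a map $\sigma_0:V_j\to\{0,\dots,k\}$, which gives the occupied slot of each vertex, or 0 if there is none. Group these maps by the distribution of their values on the $t$ copies of each entry. By (5), there are $e^{o(n)}$ groups. The group of $\sigma_0$ has at most $\exp(\frac nk H(\sigma_0\mid\text{entry}))$ members, where the entropy refers to a uniformly random vertex of $V_j$. It suffices to prove
$$H(\sigma_0\mid\text{entry})\le\varphi(a)+(k-1)h_S+\delta. \tag{6}$$

Choose $q\ge2$ with $(k-1)h(1/q)\le\delta/2$. Divide $[0,1]$ into $q$ equal intervals, and let $F(\omega)$ be the interval containing $f(\omega)$.

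Pick a uniformly random vertex and renumber its slots by an independent uniformly random permutation. Let $(u,\omega_1,\dots,\omega_k)$ and $\sigma$ be its entry and its occupied slot after renumbering. The tuple still has the law of the test. Also,
$$H(\sigma_0\mid\text{entry})=H(\sigma\mid\text{original entry, permutation})\le H(\sigma\mid u,F_1,\dots,F_k).$$

Put $\tau=\mathbf 1[\sigma=1]$. By symmetry, all the terms $I(\sigma;F_i\mid u)$ are equal, and each is at least $I(\tau;F_1\mid u)$. Property 5, with error $\delta/2$, gives
$$H(\sigma\mid u,F_1,\dots,F_k)\le H(\sigma\mid u)-(k-1)H(\tau\mid u)+(k-1)H(\tau\mid u,F_1)+\frac\delta2 .$$

Given $u$, the variable $\sigma$ takes each nonzero value with the same probability $a_u$, and $\mathbb E\,a_u=a$. Hence
$$H(\sigma\mid u)-(k-1)H(\tau\mid u)=\mathbb E\,\varphi(a_u)\le\varphi(a).$$

The first slot is a uniformly random slot of $V_j$, so $\Pr[\tau=1\mid\omega_1]=f(\omega_1)$. This differs from $\Pr[\tau=1\mid F_1]$ by at most $1/q$. Since $|h(x)-h(y)|\le h(1/q)$ whenever $|x-y|\le1/q$, we get
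$$H(\tau\mid u,F_1)\le H(\tau\mid F_1)\le h_S+h(1/q).$$
Together these inequalities prove (6). □

### 3.4 Excluding packings of edges and petals

**Definition 3.** Let $b,p\ge0$ be such that $a=b+\frac{k-1}{k}p\le\frac1k$. A *$(b,p)$-packing* is a family of pairwise disjoint sets consisting of $\lfloor bn\rfloor$ edges and $\lfloor pn\rfloor$ petals. We put
$$\Phi_k(b,p)=\eta(b)+k\,\eta(p/k)+\eta(1-b-p)+\eta(1-ka)-k\,\eta(1-a).$$

**Property 7.** *Fix $k\ge3$, $\varepsilon>0$, an integer $g$, and a finite set $\mathcal F$ of pairs $(b,p)$ with $\Phi_k(b,p)<0$. There is a randomized polynomial-time reduction from 3SAT to $k$-graphs $G$ of girth greater than $g$, with $n$ at least the length of the formula, such that with probability $1-o(1)$:*

- *if the formula is satisfiable, then $\nu(G)\ge(1/k-\varepsilon)n$;*
- *otherwise, $G$ has no $(b,p)$-packing for any $(b,p)\in\mathcal F$.*

*Proof.* Choose a small rational $\xi\le\varepsilon/(4k^2)$. Choose $\delta>0$ with $\Phi_k(b,p)<-2\delta$ on $\mathcal F$. Choose $\xi'$ small enough for Property 6, apply the Unique Games Theorem, and build $G_0$. Obtain $G$ by deleting every edge that lies on a cycle of length at most $g$.

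Exploring $G_0$ to distance $g$ from a given edge reveals $O(1)$ attachments. Each is uniform among at least $t-O(1)$ possibilities, of which $O(1)$ lead to a vertex or edge already seen. So the edge is deleted with probability $O(1/t)$. With probability $1-o(1)$, only $o(n)$ edges are deleted.

*Satisfiable formulas.* Select the edges of $G_0$ whose type lies in $\Omega_\Lambda$. At most $2k\xi n$ vertices are not covered exactly once. Discard the selected edges through these vertices. What remains is a matching that misses at most $2k^3\xi n$ vertices. Hence $\nu(G)\ge(1/k-2k^2\xi-o(1))n$, as required.

*Unsatisfiable formulas.* Fix $(b,p)\in\mathcal F$. Since $k\ge3$, different members of a packing come from different edges. A $(b,p)$-packing thus defines a labeling $\lambda$ of the edges of $G_0$ by subsets of $[k]$, recording the parts in which each edge is used. The label is $[k]$ on $\lfloor bn\rfloor$ edges, has size $k-1$ on $\lfloor pn\rfloor$ edges, and is empty elsewhere.

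Call such a labeling *valid* if, for each $j$, no vertex of $V_j$ lies in two edges of $S_j=\{e:j\in\lambda(e)\}$. The labeling of a packing is valid. We bound the expected number of valid labelings.

For a uniformly random edge, let $\omega$ be its type and $\lambda$ its label. Put $\tau_j=\mathbf 1[j\in\lambda]$ and $a_j=\mathbb E\,\tau_j$. Then $h_{S_j}=H(\tau_j\mid\omega)$. We may assume that every $a_j\le1/k$, since otherwise the labeling cannot be valid.

Group the labelings by the joint law of $(\omega,\lambda)$. By (5), there are $e^{o(n)}$ groups, each with at most $e^{nH(\lambda\mid\omega)}$ members. The $k$ parts are attached independently. By Property 6, the expected number of valid labelings in a group is at most $e^{n(\Theta+\delta)+o(n)}$, where
$$\begin{aligned}
\Theta&=\frac1k\sum_j\big(H(\lambda\mid\omega)-H(\tau_j\mid\omega)+\varphi(a_j)\big)\\
&=\frac1k\sum_j\big(H(\lambda\mid\tau_j,\omega)+\varphi(a_j)\big)
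\ \le\ \frac1k\sum_j\big(H(\lambda\mid\tau_j)+\varphi(a_j)\big).
\end{aligned}$$

The last expression is concave in the law of $\lambda$, because conditional entropy and $\varphi$ are concave. It is also invariant under permutations of $[k]$. Averaging the law over these permutations can therefore only increase it. Up to $o(1)$, the averaged law gives probability $b$ to $[k]$, probability $p/k$ to each set of size $k-1$, and has all $a_j=a$. Thus
$$\Theta\le\eta(b)+k\,\eta(p/k)+\eta(1-b-p)-h(a)+\varphi(a)+o(1)=\Phi_k(b,p)+o(1).$$
The expected number of valid labelings is at most $e^{-\delta n+o(n)}$. A union bound over $\mathcal F$ completes the proof. □

## 4 Lower bounds on the approximation ratio

### 4.1 Combining the two reductions

We call a ratio $\rho$ *unattainable* on a class of instances if a polynomial-time $\rho$-approximation on that class implies NP ⊆ BPP. The algorithm may be randomized, with success probability at least $2/3$.

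**Property 8.** *Fix $k\ge3$, $\beta<1/k$ and a finite set $\mathcal F$ of pairs on which $\Phi_k$ is negative. Suppose that every $k$-graph of score greater than $\beta$ has a $(b,p)$-packing for some $(b,p)\in\mathcal F$. Then:*

1. *Every ratio below $1+1/k-\beta$ is unattainable for identical bins with $N=kM$. This holds on balanced instances and, separately, on instances written in unary.*
2. *Every ratio below $(1-\beta)/(1-1/k)$ is unattainable on balanced instances with arbitrary capacities.*

*Proof.* Take a small rational $\varepsilon$ and the girth bound $g$ of Property 4. Apply Property 7 and then Property 4. With probability at least $0.9-o(1)$, inequality (1) gives the following bounds for large $n$.

| | Satisfiable formula | Unsatisfiable formula |
|---|---|---|
| $I_1,I_2$ | $\mathrm{OPT}\le(1+22\varepsilon)n$ | $\mathrm{OPT}\ge(1+\frac1k-\beta-3\varepsilon)n$ |
| $I_3$ | $\mathrm{OPT}\le(1-\frac1k+22\varepsilon)n$ | $\mathrm{OPT}\ge(1-\beta-3\varepsilon)n$ |

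For small enough $\varepsilon$, an algorithm with one of the stated ratios separates the two columns. Running it a constant number of times and keeping the best solution decides 3SAT with bounded error. □

### 4.2 The simplest algorithm is nearly optimal with many items per bin

**Theorem 1.** *Fix $k\ge12$ and consider instances with identical bins and $N\ge kM$. Algorithm $\mathcal A_0$ has ratio at most $1+1/k$. Unless NP ⊆ BPP, no polynomial-time algorithm has ratio*
$$1+\frac1k-\frac{4\ln k+2}{k^2},$$
*even on balanced instances.*

*Proof.* The upper bound follows from Property 1 and $\mathrm{OPT}\ge N$.

Let $b_0=4\ln k/k^2$, which is less than $1/k$. For $0\le x\le1$ we have $x-x^2\le\eta(1-x)\le x-x^2/2$. Hence
$$\Phi_k(b_0,0)=\varphi(b_0)\le b_0\Big(\ln\frac1{b_0}+1-\frac{k^2b_0}2+(k-1)b_0\Big)\le b_0\big(2-\ln(4\ln k)\big)<0.$$

Consider a $k$-graph with no $(b_0,0)$-packing. Any disjoint family of $bn$ edges and $pn$ petals has $b<b_0$ and $(k-1)p\le1$. The score is therefore at most
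$$\beta=b_0+\frac1{k(k-1)}<\frac{4\ln k+2}{k^2}<\frac1k .$$
Apply Property 8 with $\mathcal F=\{(b_0,0)\}$. □

### 4.3 The 28/27 bound

**Theorem 2.** *Unless NP ⊆ BPP:*

1. *Min-FIBP with identical bins has no polynomial-time $\frac{28}{27}$-approximation. This holds with $N=8M$, on balanced instances and, separately, on instances written in unary.*
2. *Min-FIBP with arbitrary capacities has no polynomial-time $\frac{25}{24}$-approximation, even on balanced instances.*

*Proof.* Take $k=8$ and let $\mathcal F$ consist of the two pairs below. The five terms of $\Phi_8$ are given to within $10^{-5}$.

| $(b,p)$ | $a$ | $\eta(b)$ | $8\eta(p/8)$ | $\eta(1-b-p)$ | $\eta(1-8a)$ | $8\eta(1-a)$ | $\Phi_8$ |
|---|---|---|---|---|---|---|---|
| $(0.086,\ 0)$ | 0.086 | 0.21099 | 0 | 0.08219 | 0.36340 | 0.65753 | $<-0.0008$ |
| $(0.0817,\ 0.0195)$ | 0.0987625 | 0.20463 | 0.11733 | 0.09590 | 0.32768 | 0.74973 | $<-0.004$ |

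We check the hypothesis of Property 8 for $\beta=0.0879$. Consider a disjoint family of $bn$ edges and $pn$ petals with $b+p/8>0.0879$. If $b\ge0.086$, it contains a packing for the first pair.

Otherwise $p>8(0.0879-0.086)=0.0152$, and so
$$b+p>0.0879+\tfrac78\cdot0.0152=0.1012.$$
Disjointness gives $8b+7p\le1$. Hence
$$48b\ge56\,(b+p/8)-1>3.9224,$$
and $b>0.0817$. Keep $\lfloor0.0817n\rfloor$ edges, and turn each of the other edges into a petal by removing a vertex. There are now more than $(0.1012-0.0817)n=0.0195n$ petals. We have a packing for the second pair.

Property 8 therefore applies. The theorem follows from
$$1+\frac18-0.0879=1.0371>\frac{28}{27}\qquad\text{and}\qquad\frac{1-0.0879}{7/8}=1.0424>\frac{25}{24}.\qquad\square$$

The second statement is also a $25/24$ lower bound for minimum common integer partition of two multisets, and for the settling of accounts described in [1].

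## 5 Conclusion

Given the Unique Games Theorem and NP ⊄ BPP, the ratio $6/5$ of [1] cannot be lowered to $28/27$, and no extension to unequal capacities can reach $25/24$. With $k$ items per bin on average, the best possible ratio for identical bins is $1+(1-o(1))/k$ as $k$ grows, and filling the bins in any order achieves it.

The exact thresholds remain open. So does the second-order term in Theorem 1: we do not know whether the factor $\ln k$ is necessary. It would also be useful to have a deterministic reduction with the same constants, and instances reaching these constants that are both balanced and polynomially bounded.

## References

[1] B. LeCun, T. Mautor, F. Quessette, M.-A. Weisser, Bin packing with fragmentable items: Presentation and approximations, Theoretical Computer Science 602, 2015.

[2] M. Cygan, Improved approximation for 3-dimensional matching via bounded pathwidth local search, FOCS 2013.

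[3] X. Chen, L. Liu, Z. Liu, T. Jiang, On the minimum common integer partition problem, ACM Transactions on Algorithms 5(1), 2008.

[4] W. Tong, G. Lin, An improved approximation algorithm for the minimum common integer partition problem, ISAAC 2014.

[5] H. Wang, The approximation complexity of minimum-entropy and concave-cost couplings, arXiv:2612.12535, 2026.

[6] M. Chlebík, J. Chlebíková, Complexity of approximating bounded variants of optimization problems, Theoretical Computer Science 354, 2006.

[7] M. Hajiaghayi, D. Mittal, Settling the approximability of k-set packing, k-dimensional matching, and k-matroid intersection, arXiv:2612.07662, 2026.

[8] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, September 2026.

[9] S. Khot, On the power of unique 2-prover 1-round games, STOC 2002.

[10] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, SIAM Journal on Computing 37, 2007.

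[11] E. Mossel, Gaussian bounds for noise correlation of functions, Geometric and Functional Analysis 19, 2010.

[12] M. Isaksson, E. Mossel, Maximally stable Gaussian partitions with discrete applications, Israel Journal of Mathematics 189, 2012.

[13] F. Barthe, On a reverse form of the Brascamp–Lieb inequality, Inventiones Mathematicae 134, 1998.

[14] W.-K. Chen, N. Dafnis, G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, Advances in Mathematics 280, 2015.

[15] E. Carlen, D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities, Geometric and Functional Analysis 19, 2009.

[16] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, STOC 2001.

[17] P. Austrin, S. Khot, M. Safra, Inapproximability of vertex cover and independent set in bounded degree graphs, Theory of Computing 7, 2011.

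[18] B. Bollobás, The independence ratio of regular graphs, Proceedings of the American Mathematical Society 83, 1981.

[19] W. Lück, Approximating L²-invariants by their finite-dimensional analogues, Geometric and Functional Analysis 4, 1994.
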